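\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\FE}{\mathrm{FE}}
\newcommand{\kl}{\mathrm{kl}}

\title{Free Energy Dissimilarities between Groups of Nodes:\\
the sharp order of the triangle constant for regular paths\\
on unweighted undirected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guex, Kivim\"aki and Saerens derived two dissimilarities between groups of nodes from their model of randomized optimal transport, one for hitting paths and one for regular paths. They left open whether these are metrics at positive temperature. The first one is, by a standard gluing argument. This work shows that the second one is not, and determines by how much it can fail. Consider connected, non-bipartite, undirected graphs with $m$ edges, unit affinities and unit costs. For every temperature $T>0$ and persistence gap $\epsilon\ge0$, the best constant in the triangle inequality is, up to universal factors,
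\[
1+\min\Big\{\sqrt{m/\ell},\ \frac{T}{\ell}\log\Big(1+\sqrt{m/(\ell\epsilon)}\Big)\Big\},
\qquad \ell=\lceil\sqrt T\,\rceil .
\]
At the worst temperature, the constant thus has order $\sqrt m$ for a zero gap, and order $(m\log m)^{1/3}$ for any fixed positive gap. It stays bounded at all temperatures exactly when the gap is at least of order $m^2$. The lower bound is attained on planar graphs.

\medskip
\noindent\textbf{Keywords}: Optimal Transportation, Bag of Paths, Free Energy, Triangle Inequality, Stopping Rules.
\end{abstract}

\section{Introduction}

\subsection{General introduction and motivation}

A group of nodes in a network can be described by a probability distribution, and two groups can be compared through the cost of moving one distribution to the other. The \emph{margin-constrained bag-of-paths} model of Guex, Kivim\"aki and Saerens (2019) does this with random paths. Among the path distributions with prescribed starting and ending margins, it minimizes the \emph{free energy}: the expected cost plus a temperature $T$ times the relative entropy to a reference random walk. Symmetrizing the minimum gives a dissimilarity between groups.

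The model has two versions. With \emph{hitting} paths, the reference walker draws a destination independently of its origin and walks until it gets there. With \emph{regular} paths, it is killed at node-dependent rates, tuned to produce the required ending distribution. These rates have one degree of freedom, the \emph{persistence}. Its excess over the smallest admissible value is the \emph{persistence gap} $\epsilon$. The regular version is the one which recovers the electrical flow at high temperature, whereas the hitting version tends to the independent coupling.

In their Section 5.2, Guex et al.\ leave open whether these dissimilarities are metrics for $T>0$. The question matters for their intended use in clustering and classification, where many guarantees need the triangle inequality, at least up to a constant. For regular paths, the difficulty is that the reference walk is recomputed from the margins, so that each side of a triangle is measured against a different Markov chain.

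\subsection{Related work}

Between single nodes, the free energy of hitting paths gives a metric, although the expected cost alone does not (Kivim\"aki, Shimbo and Saerens, 2014; Fran\c{c}oisse et al., 2017). For distributions, Cuturi (2013) obtained a triangle inequality for transport under a mutual information constraint by gluing couplings. His argument covers hitting paths, as recalled in Section \ref{sec:hitting}. Lavenant et al.\ (2024) showed that the debiased Sinkhorn divergence with quadratic cost, and its square root, violate the triangle inequality. That divergence involves no killed walk.

The closest earlier work on regular paths is the flow model of Guex (2016), which discusses the persistence. Guex et al.\ (2019) observed that it yields the same policy as their path model, and Lemma \ref{lem:flow} below is a version of this equivalence. Courtain et al.\ (2021) use the same reference walk in an algorithm allowing capacity constraints. To our knowledge, neither a counterexample nor a relaxed triangle inequality was known for the regular-paths dissimilarity.

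With a zero gap, the reference walk is the \emph{local rule} of Lov\'asz and Winkler (1995), and a node that it never leaves is a \emph{halting state}. Its mean length is the access time, which obeys the triangle inequality (see also Choi, 2018, for the link with transport). Our upper bound borrows two classical ideas: entropy controls the variation of the square root of an occupation density (Donsker and Varadhan, 1975), and an equation can be tested against a positive part (Kato, 1972).

\subsection{Main contributions}

For unweighted undirected graphs with unit costs, this paper provides
\begin{itemize}
\item planar examples in which the regular-paths dissimilarity violates the triangle inequality by a factor growing with the graph,
\item an upper bound of the same order for every size, temperature and gap, which gives the formula of the abstract (Proposition \ref{prop:main}), and
\item a limit on what tuning the persistence can achieve: if all gaps are $o(m^2)$, the violation at the worst temperature is unbounded, even when a different gap is chosen for each pair of groups.
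\end{itemize}

Section \ref{sec:formalism} rewrites the free energy in terms of flows. Section \ref{sec:lower} constructs the examples and Section \ref{sec:upper} proves the upper bound. Section \ref{sec:results} combines the two and treats hitting paths. Section \ref{sec:conclusion} concludes.

\section{The regular-paths formalism}
\label{sec:formalism}

\subsection{Background and notation}

\paragraph{Notation.}
A \emph{unit graph} is a simple, connected, non-bipartite, undirected graph whose affinities and costs all equal $1$. It has $m$ edges, degrees $d_i$ and Laplacian $\mathbf L$. Each edge consists of two opposite arcs. The sum $\sum_e$ runs over edges, $\sum_{ij}$ over arcs, and $\sum_j$ over the neighbors of $i$. For a function $f$ on nodes, $E(f)=\sum_{e=\{i,j\}}(f_i-f_j)^2$. For a distribution $\tau$, we put $\bar\tau_i=\tau_i/d_i$. We write $a_+=\max(a,0)$ and $\log_+a=(\log a)_+$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

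Given $T>0$ and $\epsilon\ge0$, we use throughout
\[
\ell=\lceil\sqrt T\,\rceil,\qquad \eta=\frac{\epsilon}{2m},\qquad
\Lambda=\log\Big(1+\sqrt{\frac{m}{\ell\epsilon}}\Big),
\]
with $\Lambda=\infty$ if $\epsilon=0$.

\paragraph{The reference walk.}
Let $\sigma$ and $\tau$ be distributions on nodes. The \emph{potential} of the pair $(\sigma,\tau)$ is the unique $v$ such that
\begin{equation}\label{eq:potential}
\mathbf Lv=\sigma-\tau,\qquad \min_i v_i=\eta .
\end{equation}
The reference walker starts from $\sigma$. At node $i$, it takes each arc with probability $v_i/(d_iv_i+\tau_i)$ and stops with probability $\tau_i/(d_iv_i+\tau_i)$. Its law $\mathrm P^{\mathrm{ref}}$ has margins $\sigma$ and $\tau$, and paths of length zero are allowed.

This is the walk of Algorithm 1 in Guex et al.\ (2019), with gap $\epsilon$. Indeed, their expected numbers of visits are $\bar n_i^{\mathrm{ref}}=d_iv_i+\tau_i$, and the stationary distribution is $d_i/2m$. The case $\epsilon=0$ corresponds to the smallest admissible persistence. A node with $v_i=\tau_i=0$ is never visited; by convention, the walker moves uniformly there and does not stop.

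\subsection{Problem definition}

The minimum free energy is
\[
\FE(\sigma,\tau)=\min_{\mathrm P}\big\{\mathbb E_{\mathrm P}[\text{length}]+T\,\mathrm{KL}(\mathrm P\,\|\,\mathrm P^{\mathrm{ref}})\big\},
\]
where $\mathrm P$ ranges over path distributions with margins $\sigma$ and $\tau$. The dissimilarity is $\Delta(\sigma,\tau)=\frac12(\FE(\sigma,\tau)+\FE(\tau,\sigma))$ for $\sigma\ne\tau$, and $\Delta(\sigma,\sigma)=0$.

\begin{definition}
For $m\ge3$, the \textbf{triangle constant} $K(m,T,\epsilon)$ is the smallest $K$ such that
\[
\Delta(\sigma,\tau)\le K\big(\Delta(\sigma,\rho)+\Delta(\rho,\tau)\big)
\]
for all distributions $\sigma,\rho,\tau$ on all unit graphs with $m$ edges.
\end{definition}

Taking $\rho=\tau$ shows that $K\ge1$. Any three distributions come from fuzzy groups in the sense of Guex et al.: weight the nodes by the average of $\sigma,\rho,\tau$ and the uniform distribution, and split each node between four groups in proportion to these four masses.

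\subsection{The free energy of a flow}

For $a,b\ge0$, let $\kl(a|b)=a\log(a/b)-a+b$, with the usual conventions at zero. This function is jointly convex and homogeneous, hence subadditive. With $k=\kl(a|b)$, we have
\begin{gather}
(\sqrt a-\sqrt b)^2\le k\le (a-b)^2/b, \label{eq:kl1}\\
|a-b|\le k+2\sqrt{ak},\qquad a\,|\log(a/b)|\le k+2\sqrt{ak}. \label{eq:kl2}
\end{gather}
The bounds \eqref{eq:kl1} are standard and imply the first half of \eqref{eq:kl2}. For the second half, let $u=\log(b/a)$, so that $k/a=\exp(u)-1-u$. If $u\ge0$, then $k/a\ge u^2/2$. If $u<0$ and $p=1-\exp(u)$, then $|u|=k/a+p$ and $k/a\ge p^2/2$.

A \emph{flow from $\sigma$ to $\tau$} is a nonnegative function $x$ on arcs with $\sum_j(x_{ij}-x_{ji})=\sigma_i-\tau_i$. It is a \emph{circulation} if these sums vanish. Its length, density and entropy are
\[
|x|=\sum_{ij}x_{ij},\qquad \bar x_i=\frac1{d_i}\sum_jx_{ij},\qquad H(x)=\sum_{ij}\kl(x_{ij}|\bar x_i).
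\]
The entropy is subadditive, and it vanishes on the \emph{reference flow} $r_{ij}=v_i$. For any $b>0$,
\begin{equation}\label{eq:mean}
\sum_j\kl(x_{ij}|b)=\sum_j\kl(x_{ij}|\bar x_i)+d_i\,\kl(\bar x_i|b).
\end{equation}
Finally, with $\psi(u)=u-1-\log u$, define the \emph{stopping cost}
\[
S(a,b,t)=\int_0^t\psi\Big(\frac{a+s}{b+s}\Big)\,ds .
\]
For $b>0$ it equals $\kl(a|b)-\kl(a+t|b+t)$. It is always at most $\kl(a|b)$, it vanishes if $t=0$, and it is infinite if $b=0$ and $a,t>0$.

\begin{lemma}\label{lem:flow}
$\FE(\sigma,\tau)$ is the minimum, over flows from $\sigma$ to $\tau$, of
\[
F(x)=|x|+T\,H(x)+T\sum_id_i\,S(\bar x_i,v_i,\bar\tau_i).
\]
\end{lemma}

\begin{proof}
Let $n_i=d_i\bar x_i+\tau_i$. Consider the decision rule which, at $i$, takes arc $(i,j)$ with probability $x_{ij}/n_i$ and stops with probability $\tau_i/n_i$. By direct computation, $n_i$ times its relative entropy to the reference rule at $i$ is
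\begin{equation}\label{eq:local}
R_i(x)=\sum_j\kl(x_{ij}|\bar x_i)+d_iS(\bar x_i,v_i,\bar\tau_i)\ \le\ \sum_j\kl(x_{ij}|v_i),
\end{equation}
where the inequality follows from \eqref{eq:mean}. Thus $F(x)=|x|+T\sum_iR_i(x)$.

Let $\mathrm P$ have the required margins and finite free energy. Its expected arc counts form a flow $x$, and the rule above is the average of its conditional decision rules over all visits to $i$. The chain rule and convexity give $\mathrm{KL}(\mathrm P\|\mathrm P^{\mathrm{ref}})\ge\sum_iR_i(x)$.

Conversely, take a flow $x$ and run its rule from $\sigma$. No flow leaves the set $\mathcal R$ of reachable nodes. Summing the conservation equations over $\mathcal R$ shows that none enters it either, and that $\tau(\mathcal R)=1$. On $\mathcal R$ we then have $n=\sigma+\mathbf Q^\top n$, where $\mathbf Q=(x_{ij}/n_i)$. The expected numbers of visits are therefore finite, so $\mathbf I-\mathbf Q$ is invertible and these numbers equal $n$. This walk has the required margins, and its free energy is the part of $F(x)$ contributed by $\mathcal R$. The minimum is attained because $F$ is lower semicontinuous and $F(x)\ge|x|$.
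\end{proof}

When a flow visits a node less often than the reference, the stopping cost will be compared with
\[
\Psi(a,b,t)=t\log\Big(1+\frac{(b-a)_+}{a+t}\Big),\qquad \Psi(a,b,0)=0 .
\]

\begin{lemma}\label{lem:stop}
The following properties hold.
\begin{enumerate}
\item[(i)] $\Psi$ is nonincreasing and $1$-Lipschitz in $a$, and $0\le\partial_t\Psi\le\log_+(b/a)$.
\item[(ii)] If $a\le b$, then $S\le\Psi$. If $2a\le b$, then $\Psi\le27S$.
\item[(iii)] If $a\ge b>0$, then $S(a,b,t)\le(a-b)\log(1+t/b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by differentiation. Part (iii) follows from $\partial_aS=\log\frac a{a+t}+\log(1+\frac tb)$.

For (ii), we may assume $b,t>0$. If $a\le b$, then $S-\Psi=a\log\frac{a(b+t)}{b(a+t)}\le0$. Suppose now that $2a\le b$. The integrand defining $S$ decreases in $s$. If $t\le b$, then $u=\frac{a+t}{b+t}\le\frac34$, and so $S\ge t\psi(u)\ge\frac t8\log\frac1u=\Psi/8$. If $t>b$, then $S\ge b\,\psi(\frac34)\ge b/27$, while $\Psi\le b$.
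\end{proof}

\section{A family of counterexamples}
\label{sec:lower}

\subsection{The graph and the three groups}

The construction offers two routes from $\sigma$ to $\tau$. One is very long. The other is short, but it crosses a corridor where the potential is minimal, so that the reference walker is likely to stop. The intermediate distribution $\rho$ moves the extrema of the potential to two dead ends, which makes the corridor cheap to cross.

Let $N=\lfloor\sqrt{m/2\ell}\rfloor$ and $\gamma=\log\big(1+\frac1{2\sqrt{\ell\eta}}\big)$. In this section we assume
\begin{equation}\label{eq:assume}
N\ge4,\qquad \ell\gamma\ge64 .
\end{equation}
The second condition implies $\eta\le\ell/128^2$.

Take seven nodes $\mathsf s,\mathsf h,\mathsf t,\mathsf p,\mathsf q,\mathsf s',\mathsf t'$, and join them by internally disjoint paths as follows.
\begin{itemize}
\item The \emph{core} consists of four paths of $\ell$ edges, from $\mathsf h$ to each of $\mathsf s,\mathsf t,\mathsf p,\mathsf q$. The one from $\mathsf h$ to $\mathsf t$ is the \emph{corridor}.
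\item Two \emph{leads} of $\ell$ edges join $\mathsf s$ to $\mathsf s'$ and $\mathsf t$ to $\mathsf t'$.
\item The \emph{bundle} consists of $N$ paths of $N\ell$ edges from $\mathsf s'$ to $\mathsf t'$.
\end{itemize}
This uses $\ell(N^2+6)\le m-3$ edges. The remaining edges form a path, possibly of length zero, attached at $\mathsf s'$ and ending in a triangle. The result is a planar unit graph with $m$ edges.

Let $\mu$ give mass $1/(2\ell)$ to each of the $\ell$ corridor nodes other than $\mathsf t$. With $\delta_i$ the unit mass at $i$, set
\[
\sigma=\mu+\frac{\delta_{\mathsf s}+\delta_{\mathsf q}}4,\qquad
\rho=\mu+\frac{\delta_{\mathsf s}+\delta_{\mathsf p}}4,\qquad
\tau=\mu+\frac{3\delta_{\mathsf h}+\delta_{\mathsf t}}{16}+\frac{\delta_{\mathsf q}}4 .
\]
Define two functions by their values at the seven nodes,
\[
\begin{array}{c|ccccccc}
 &\mathsf s&\mathsf s'&\mathsf t'&\mathsf t&\mathsf h&\mathsf p&\mathsf q\\ \hline
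16u/\ell&3&2&1&0&0&0&0\\
16u'/\ell&0&0&0&0&0&-4&4
\end{array}
\]
and extend them linearly along the core, the leads and the bundle, and as constants on the part attached at $\mathsf s'$. Then $\mathbf Lu=\sigma-\tau$ and $\mathbf Lu'=\sigma-\rho$.

\subsection{The free energy of the direct transport}

\begin{lemma}\label{lem:direct}
Under \eqref{eq:assume}, $\FE(\sigma,\tau)\ge\min\{N\ell^2/384,\ T\ell\gamma/64\}$.
\end{lemma}

\begin{proof}
The potential is $v=\eta+u$, which equals $\eta$ on the corridor. Let $x$ be a flow from $\sigma$ to $\tau$. Its net flow $J$ towards $\mathsf t$ is the same on all corridor edges. Let $J_1,\dots,J_N$ be its net flows towards $\mathsf t'$ on the paths of the bundle. Conservation gives $J+\sum_\nu J_\nu=1/16$, so one of the following two cases occurs.

\emph{Case 1: $\sum_\nu J_\nu\ge1/32$.} Consider a path with $J_\nu>0$, and number its interior nodes $1,\dots,B-1$ from $\mathsf s'$, where $B=N\ell$. Let $a_i$ and $b_i$ be the flows leaving node $i$ forwards and backwards. By Pinsker's inequality, this node contributes to $F(x)$ at least
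\[
a_i+b_i+T\frac{(a_i-b_i)^2}{2(a_i+b_i)}\ge\max(1,\sqrt{2T})\,|a_i-b_i|\ge\frac\ell2|a_i-b_i| .
\]
Let $C_\nu$ be the total contribution of the interior nodes. Since $a_i-b_{i+1}=J_\nu$, we have for $1\le g\le B-1$
\[
(B-1-g)J_\nu\le b_g+\sum_{i=g}^{B-1}(a_i-b_i)\le b_g+2C_\nu/\ell .
\]
Averaging over $g$ gives $(B-2)J_\nu/2\le C_\nu/(B-1)+2C_\nu/\ell\le3C_\nu/\ell$. Hence $C_\nu\ge N\ell^2J_\nu/12$, and summing over the paths gives $F(x)\ge N\ell^2/384$.

\emph{Case 2: $J\ge1/32$.} If $\eta=0$, the stopping cost at $\mathsf h$ is infinite. Otherwise, give a score to each decision at each corridor node $i\ne\mathsf t$. The score is $\gamma$ for a forward step along the corridor, $-\gamma$ for a backward step along it, $-\log2$ for stopping, and $0$ for the three other steps from $\mathsf h$.

Under the reference rule, the exponential of the score has mean at most $1$. At an interior node, this holds because
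\[
\eta\big(\exp(\gamma)+\exp(-\gamma)-2\big)\le\eta(\exp(\gamma)-1)^2=\frac1{4\ell}=\frac{\tau_i}2 .
\]
At $\mathsf h$, it holds because $\eta(\exp(\gamma)-1)=\frac12\sqrt{\eta/\ell}\le\tau_{\mathsf h}/2$. By the variational formula for relative entropy, $R_i(x)$ is therefore at least the sum of the scores at $i$, weighted by the $x_{ij}$ and $\tau_i$. Summing along the corridor gives
\[
\sum_iR_i(x)\ge\gamma\ell J-\log2\ge\gamma\ell/64 . \qedhere
\]
\end{proof}

\subsection{The free energy of the detour}

\begin{lemma}\label{lem:detour}
Under \eqref{eq:assume}, the free energies of the pairs $(\sigma,\rho)$, $(\rho,\sigma)$, $(\rho,\tau)$ and $(\tau,\rho)$ are all at most $22\ell^2$.
\end{lemma}

\begin{proof}
The four potentials are $\eta+\ell/4\pm u'$ and $\eta+\ell/4\pm(u-u')$. Each is at most $\ell$ everywhere, and at least $\ell/16$ on the core route from $\mathsf s$ to $\mathsf t$. Fix one of the pairs and call its potential $v$.

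On the arcs of the core, set $x_{ij}=v_i$. For $(\rho,\tau)$, add $1/16$ on each arc of the core route from $\mathsf s$ to $\mathsf t$. For $(\tau,\rho)$, add it on the reverse route. This replaces the net reference flow through the bundle, which is zero for the other two pairs. On the $g$-th edge of the lead starting at $\mathsf s$, put $V_g=v_{\mathsf s}(1-g/\ell)^2$ on both arcs, and do likewise at $\mathsf t$. Set $x=0$ elsewhere. This is a flow for the chosen pair, and $|x|\le13\ell^2$.

We bound $R_i(x)$ by \eqref{eq:local} at core nodes, and by \eqref{eq:mean} at interior lead nodes, where the stopping cost is zero. By \eqref{eq:kl1}, each of the at most $2\ell$ increased arcs contributes at most $1/(16\ell)$. Each lead contributes at most
\[
\sum_{g=0}^{\ell-1}\kl(V_{g+1}|V_g)\le4\sum_{g=0}^{\ell-1}\big(\sqrt{V_g}-\sqrt{V_{g+1}}\big)^2=\frac{4V_0}\ell\le4 .
\]
Thus $F(x)\le13\ell^2+9T\le22\ell^2$.
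\end{proof}

\begin{proposition}\label{prop:lower}
Suppose that $\min\{\sqrt{m/\ell},\,T\Lambda/\ell\}\ge128$. Then, on the planar unit graph above,
\[
\frac{\Delta(\sigma,\tau)}{\Delta(\sigma,\rho)+\Delta(\rho,\tau)}\gtrsim\min\big\{\sqrt{m/\ell},\ T\Lambda/\ell\big\}.
\]
This remains true if each of the six free energies is computed with its own gap in $[0,\epsilon]$.
\end{proposition}

\begin{proof}
We have $\gamma\ge\Lambda/2$ and $T\le\ell^2$, so \eqref{eq:assume} holds. Lemmas \ref{lem:direct} and \ref{lem:detour} then give the bound. Both lemmas remain valid when the minimum of a potential is lowered below $\eta$ while $\gamma$ is kept fixed, since their proofs only use upper bounds on this minimum.
\end{proof}

\section{The relaxed triangle inequality}
\label{sec:upper}

We now show that no unit graph does worse. Concatenating the optimal flows through $\rho$ is not enough, because the result may visit a node much less, or much more, than the reference walk of $(\sigma,\tau)$. We first prove that, after a suitable correction, missing visits only cost a constant factor. Excess visits are then either avoided or paid for, which gives the two terms of the minimum.

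\subsection{Three circulations}

Fix a unit graph and distributions $\sigma,\rho,\tau$ with $\sigma\ne\tau$. Let $x^1,x^2,x^3,x^4$ be optimal flows for $(\sigma,\rho)$, $(\rho,\tau)$, $(\tau,\rho)$, $(\rho,\sigma)$, in this order. Let $A>0$ be the sum of their free energies. Denote by $v^1,v^2,v$ the potentials of $(\sigma,\rho)$, $(\rho,\tau)$, $(\sigma,\tau)$, and by $r^1,r$ the reference flows of the first and last of these pairs. By \eqref{eq:potential}, $v^1+v^2-v$ is constant. Evaluating it where $v$ is minimal shows that
\begin{equation}\label{eq:sub}
v\le v^1+v^2 .
\end{equation}

Put $x^+=x^1+x^2$ and $x^-=x^3+x^4$. The flows
\[
y=x^++x^-,\qquad z=r^1+x^4+y,\qquad w=r+x^-
\]
are circulations. Their densities are
\[
Y=\bar x^++\bar x^-,\qquad Z=v^1+\bar x^4+Y,\qquad W=v+\bar x^-,
\]
and $\sum_id_iY_i\le A$. We also set $U=\min(W,45Y)$.

For an edge $e$, define its \emph{defect} by summing over its two arcs:
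\[
k_e=\sum_{(i,j)\in e}\Big[\sum_{\nu=1}^4\kl(x^\nu_{ij}|\bar x^\nu_i)+\sum_{c\in\{y,z,w\}}\big(\kl(c_{ij}|\bar c_i)+\kl(c_{ij}|\bar c_j)\big)\Big].
\]

\begin{lemma}\label{lem:smooth}
Let $M=A(1/m+1/\ell)$.
\begin{enumerate}
\item[(i)] $\sum_ek_e\le9A/T$.
\item[(ii)] For each arc $(i,j)$ of $e$, the quantities $|x^\pm_{ij}-\bar x^\pm_i|$, $|x^\pm_{ji}-\bar x^\pm_j|$, $|Y_i-Y_j|$ and $|U_i-U_j|$ are all $\lesssim k_e+\sqrt{k_eY_i}$.
\item[(iii)] $\max Y\lesssim M$ and $E(Y)+E(W)\lesssim MA/\ell^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For a circulation $c$, inflow equals outflow, so $\sum_{ij}c_{ij}\log\bar c_j=\sum_{ij}c_{ij}\log\bar c_i$. Since the graph is undirected, we also have $\sum_{ij}\bar c_j=\sum_{ij}\bar c_i$. Therefore $\sum_{ij}\kl(c_{ij}|\bar c_j)=H(c)$. It remains to note that $\sum_\nu H(x^\nu)$, $H(y)$ and $H(w)$ are at most $A/T$, and that $H(z)\le2A/T$.

(ii) By \eqref{eq:kl1}, $\sqrt{Y_i}$ and $\sqrt{Y_j}$ are within $\sqrt{k_e}$ of $\sqrt{y_{ij}}$, and the same holds for $W$ and $w$. With the subadditivity of $\kl$, it follows that the square roots of the two numbers in each listed pair differ by $O(\sqrt{k_e})$. Moreover, one number in each pair is $O(Y_i+k_e)$. The claim follows.

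(iii) Let $b_{ij}=x^-_{ij}-\bar x^-_i$, so that $w_{ij}=W_i+b_{ij}$. As $w$ is a circulation,
\[
0=\sum_e(w_{ij}-w_{ji})(W_i-W_j)=E(W)+\sum_e(b_{ij}-b_{ji})(W_i-W_j).
\]
The Cauchy--Schwarz inequality gives $E(W)\le2\sum_{ij}b_{ij}^2$.

If $T\le1$, then $\ell=1$ and $M\ge A$. The claims follow from $\max Y\le A$, $\sum_e|Y_i-Y_j|\le A$ and $\sum_{ij}|b_{ij}|\le2A$.

If $T>1$, then $T\asymp\ell^2$. By connectivity, (i) and (ii),
\[
\max Y\le\frac A{2m}+\sum_e|Y_i-Y_j|\lesssim\frac Am+\frac AT+\frac A{\sqrt T}\lesssim M .
\]
Finally, $E(Y)+E(W)\lesssim\sum_e(k_e^2+Mk_e)\lesssim A^2/T^2+MA/T\lesssim MA/\ell^2$.
\end{proof}

\subsection{The cost of missing visits}

The next lemma is the central step. The free energy of $(\sigma,\rho)$ controls stopping costs weighted by $\rho$, and this control has to be transferred to $\tau$.

\begin{lemma}\label{lem:transfer}
$\sum_id_i\Psi(22Y_i,v_i,\bar\tau_i)\lesssim A/T$.
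\end{lemma}

\begin{proof}
\emph{A test function.} Where $Y_i>0$, let
\[
q_i=\log\frac{Z_i}{Y_i}+\frac{\bar x^2_i}{Y_i},\qquad f_i=(q_i-1-\log4)_+ .
\]
Here, as below, $\bar x^2$ is the density of the flow $x^2$. Where $Y_i=0$, no part of $y$ enters or leaves $i$, so $\rho_i=\tau_i$, and we put $f_i=0$. We claim that
\begin{equation}\label{eq:test}
\sum_i(\tau_i-\rho_i)f_i\le72\sum_ek_e .
\end{equation}
Orient each edge $e=\{i,j\}$ so that $J=x^2_{ij}-x^2_{ji}\ge0$. The left side of \eqref{eq:test} is the sum of the terms $J(f_j-f_i)$. Only edges with $J>0$ and $f_j>f_i$ matter. On such an edge, $f_j-f_i\le q_j-q_i$, and
\[
x^2_{ji}<x^2_{ij}\le y_{ij}\le z_{ij}.
\]
Let $D=k_e+2\sqrt{y_{ij}k_e}$. By \eqref{eq:kl2}, each of the four logarithms in
\[
\log\frac{Z_j}{Y_j}-\log\frac{Z_i}{Y_i}
=\log\frac{Z_j}{z_{ij}}+\log\frac{z_{ij}}{Z_i}+\log\frac{Y_i}{y_{ij}}+\log\frac{y_{ij}}{Y_j}
\]
is at most $D/y_{ij}$ in absolute value. Since $\bar x^2\le Y$, \eqref{eq:kl2} also gives
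\begin{align*}
y_{ij}\,\bar x^2_j/Y_j&\le\bar x^2_j+|y_{ij}-Y_j|\le x^2_{ji}+2D,\\
y_{ij}\,\bar x^2_i/Y_i&\ge\bar x^2_i-|y_{ij}-Y_i|\ge x^2_{ij}-2D .
\end{align*}
Hence $y_{ij}(q_j-q_i)\le-J+8D$. The term $-J$ is the reason for including $\bar x^2/Y$ in $q$. As $J\le y_{ij}$, we obtain
\[
J(q_j-q_i)\le-\frac{J^2}{y_{ij}}+16J\sqrt{\frac{k_e}{y_{ij}}}+8k_e\le72k_e,
\]
which proves \eqref{eq:test}.

\emph{Nodes losing mass.} Let $t_i=(\bar\rho_i-\bar\tau_i)_+$. Conservation for $x^2$ shows that $t_i\le\min(\bar\rho_i,Y_i)$. Suppose that $f_i>0$. Since $Z\le v^1+2Y$, we then have $v^1_i>2Y_i$ and
\[
f_i\le\log\frac{v^1_i+2Y_i}{4Y_i}\le\log\frac{v^1_i+Y_i}{2Y_i}\le\log\frac{v^1_i+t_i}{Y_i+t_i}.
\]
By Lemma \ref{lem:stop},
\[
t_if_i\le\Psi(Y_i,v^1_i,t_i)\le\Psi(\bar x^1_i,v^1_i,\bar\rho_i)\le27S(\bar x^1_i,v^1_i,\bar\rho_i).
\]
Therefore $\sum_i(\rho_i-\tau_i)_+f_i\le27A/T$. Together with \eqref{eq:test}, this gives
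\begin{equation}\label{eq:gain}
\sum_i(\tau_i-\rho_i)_+f_i\lesssim A/T .
\end{equation}

\emph{Conclusion.} By \eqref{eq:sub}, $(v-22Y)_+\le(v^1-11Y)_++(v^2-11Y)_+$. Also, $f\ge\log_+(v^1/(11Y))$ wherever $Y>0$, because $1+\log4<\log11$. At every node, the subadditivity of $\log(1+\cdot)$ and Lemma \ref{lem:stop} thus yield
\begin{align*}
\Psi(22Y,v,\bar\tau)
&\le\Psi(11Y,v^1,\bar\tau)+\Psi(11Y,v^2,\bar\tau)\\
&\le\Psi(11Y,v^1,\bar\rho)+(\bar\tau-\bar\rho)_+f+\Psi(11Y,v^2,\bar\tau)\\
&\le27S(\bar x^1,v^1,\bar\rho)+(\bar\tau-\bar\rho)_+f+27S(\bar x^2,v^2,\bar\tau).
\end{align*}
The last step uses that $\Psi(11Y,v^\nu,\cdot)$ vanishes unless $v^\nu>11Y\ge2\bar x^\nu$. Multiply by the degrees, sum over the nodes, and apply \eqref{eq:gain}.
\end{proof}

\subsection{A flow avoiding excess visits}

The first construction keeps the net flow of the reference walk and removes only back-and-forth traffic.

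\begin{proposition}\label{prop:upper1}
For all $T>0$ and $\epsilon\ge0$, $\FE(\sigma,\tau)\lesssim A\big(1+\sqrt{m/\ell}\big)$.
\end{proposition}

\begin{proof}
For $\kappa>0$, let
\[
g=(W-45Y-\kappa)_+,\qquad a=v-g=\min(v,\ 45Y+\kappa-\bar x^-),
\]
and define
\[
x_{ij}=v_i-\min(g_i,g_j)=a_i+(g_i-g_j)_+ .
\]
This is nonnegative and differs from $r$ by a symmetric function, so it is a flow from $\sigma$ to $\tau$. Lemma \ref{lem:smooth} gives $E(g)\lesssim MA/\ell^2$.

The length satisfies $|x|\le45A+2m\kappa+\sqrt{mE(g)}$. If $g_i=0$, then $x_{ij}=a_i$ for all $j$. If $g_i>0$, then $a_i\ge\kappa$. By \eqref{eq:kl1} and \eqref{eq:mean}, it follows that $H(x)\le E(g)/\kappa$. Finally, $\min(v,22Y)\le\bar x\le v$, so the total stopping cost is $\lesssim A/T$ by Lemmas \ref{lem:stop} and \ref{lem:transfer}. Since $T\le\ell^2$,
\[
F(x)\lesssim A+m\kappa+\sqrt{mMA}+MA/\kappa .
\]
Take $\kappa=\sqrt{MA/m}$, and note that $\sqrt{mMA}=A\sqrt{1+m/\ell}$.
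\end{proof}

\subsection{A flow paying for excess visits}

The second construction keeps the net flow of $x^+$. It adjusts the back-and-forth traffic so that the density exceeds the potential only slightly.

\begin{proposition}\label{prop:upper2}
If $\epsilon>0$ and $\ell\le m$, then $\FE(\sigma,\tau)\lesssim A(1+T\Lambda/\ell)$.
\end{proposition}

\begin{proof}
\emph{The flow.} For $\theta\in(0,1]$, the target density is $a=U-\bar x^-+\theta Y$. It satisfies
\begin{equation}\label{eq:target}
\min(v,44Y)+\theta Y\le a\le\min(v,45Y)+\theta Y .
\end{equation}
Let $h=a-\bar x^+=U-(1-\theta)Y$, so that $-\bar x^+\le h\le45Y$. For $e=\{i,j\}$, set
\[
s_e=\max\{\min(h_i,h_j),\,-x^+_{ij},\,-x^+_{ji}\},\qquad x_{ij}=x^+_{ij}+s_e .
\]
Then $x$ is a flow from $\sigma$ to $\tau$ with $0\le x_{ij}\le y_{ij}+45Y_i$. In particular, $\bar x\le46Y$ and $|x|\le46A$. Because $h\ge-\bar x^+$,
\[
\min(h_i,h_j)\le s_e\le\max(h_i,h_j)+|x^+_{ij}-\bar x^+_i|+|x^+_{ji}-\bar x^+_j| .
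\]
Lemma \ref{lem:smooth}(ii) therefore gives
\begin{equation}\label{eq:error}
|x_{ij}-a_i|\le|x^+_{ij}-\bar x^+_i|+|s_e-h_i|\lesssim k_e+\sqrt{k_eY_i}.
\end{equation}

\emph{Its entropy.} We claim that
\begin{equation}\label{eq:arc}
\kl(x_{ij}|a_i)\lesssim k_e/\theta,\qquad |x_{ij}-a_i|\lesssim\sqrt{k_e(y_{ij}+Y_i)} .
\end{equation}
If $Y_i=0$, then $x_{ij}=a_i=0$. If $Y_i>0$ and $k_e\le Y_i$, both bounds follow from \eqref{eq:error}, \eqref{eq:kl1} and $a_i\ge\theta Y_i$.

If $k_e>Y_i>0$, put $\omega=\max(y_{ij},Y_i)$. Then $\omega\lesssim k_e$ by \eqref{eq:kl1}, and $\omega\log(\omega/Y_i)\le k_e+\omega\lesssim k_e$. Both $x_{ij}$ and $a_i$ are at most $46\omega$. This gives the second bound, and also
\[
\kl(x_{ij}|a_i)\le46\omega\log\frac{46\omega}{\theta Y_i}+46\omega\lesssim k_e/\theta .
\]
From \eqref{eq:arc} and \eqref{eq:mean} we conclude that
\begin{equation}\label{eq:entropy}
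H(x)+\sum_id_i\,\kl(\bar x_i|a_i)\lesssim\frac A{T\theta}.
\end{equation}

\emph{Nodes with $\bar x_i<v_i$.} At such a node,
\[
S(\bar x,v,\bar\tau)\le\Psi(22Y,v,\bar\tau)+4\,\kl(\bar x|a).
\]
If $\bar x\ge22Y$, this follows from Lemma \ref{lem:stop}. If $v\le44Y$, then $a\ge v$ by \eqref{eq:target}, so $S\le\kl(\bar x|v)\le\kl(\bar x|a)$. In the remaining case, $\bar x<22Y$ and $a\ge44Y$. Then $\kl(\bar x|a)\ge\kl(22Y|44Y)\ge6Y$, while Lemma \ref{lem:stop} gives $S\le\Psi(22Y,v,\bar\tau)+22Y$.

By Lemma \ref{lem:transfer} and \eqref{eq:entropy}, the total stopping cost of these nodes is $\lesssim A/(T\theta)$.

\emph{Nodes with $\bar x_i\ge v_i$.} Let $\lambda_i=\log(1+\bar\tau_i/\eta)$. By Lemma \ref{lem:stop}(iii), the total stopping cost of these nodes is at most
\[
X=\sum_id_i(\bar x_i-v_i)_+\lambda_i .
\]
So far we have shown that $F(x)\lesssim A/\theta+TX$.

Consider $\varphi(s)=\log^2(1+\sqrt s)$. This function vanishes at $0$, and it is increasing and concave, since $\varphi'(s)=\log(1+\sqrt s)/(\sqrt s+s)$ decreases. Both $\log(1+s)$ and its square are $\lesssim\varphi(s)$. As $\ell\le m$, Lemma \ref{lem:smooth} gives $\sum_iY_i\tau_i\le\max Y\lesssim A/\ell$. Jensen's inequality, with weights $d_iY_i/A$ of total at most $1$, now yields
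\begin{equation}\label{eq:jensen}
\sum_id_iY_i(\lambda_i+\lambda_i^2)\lesssim A\,\varphi\Big(\frac{\sum_iY_i\tau_i}{A\eta}\Big)\lesssim A\,\varphi\Big(\frac m{\ell\epsilon}\Big)=A\Lambda^2 .
\end{equation}

If $T\le1$, take $\theta=1$. Then $X\le46\sum_id_iY_i\lambda_i\lesssim A\Lambda$, by Cauchy--Schwarz and \eqref{eq:jensen}. This is the claim, since $\ell=1$.

If $T>1$, use $a\le v+\theta Y$, the second bound in \eqref{eq:arc}, and $\sum_j(y_{ij}+Y_i)=2d_iY_i$. They give
\[
X\lesssim\theta\sum_id_iY_i\lambda_i+\Big(\sum_ek_e\Big)^{1/2}\Big(\sum_id_iY_i\lambda_i^2\Big)^{1/2}
\lesssim\theta A\Lambda^2+\frac{A\Lambda}{\sqrt T}.
\]
With $\theta=1/(1+\sqrt T\Lambda)$, we get $F(x)\lesssim A(1+\sqrt T\Lambda)$. The claim follows because $\sqrt T\asymp T/\ell$.
\end{proof}

\section{Metric properties of the dissimilarities}
\label{sec:results}

\subsection{Regular paths}

We can now state the main result.

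\begin{proposition}\label{prop:main}
For all $m\ge3$, $T>0$ and $\epsilon\ge0$, the triangle constant of the regular-paths dissimilarity on unit graphs satisfies
\begin{equation}\label{eq:main}
K(m,T,\epsilon)\asymp1+\min\Big\{\sqrt{\frac m\ell},\ \frac T\ell\log\Big(1+\sqrt{\frac m{\ell\epsilon}}\Big)\Big\},
\qquad\ell=\lceil\sqrt T\,\rceil .
\end{equation}
The lower bound already holds for planar unit graphs.
\end{proposition}

\begin{proof}
If the minimum is at least $128$, the lower bound is Proposition \ref{prop:lower}. Otherwise it follows from $K\ge1$.

For the upper bound, we may assume that $\sigma,\rho,\tau$ are distinct, so that $A=2(\Delta(\sigma,\rho)+\Delta(\rho,\tau))$. Propositions \ref{prop:upper1} and \ref{prop:upper2} bound $\FE(\sigma,\tau)$ as required; the first one suffices when $\epsilon=0$ or $\ell>m$. Exchanging $\sigma$ and $\tau$ leaves $A$ unchanged and bounds $\FE(\tau,\sigma)$.
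\end{proof}

At a fixed temperature and a fixed positive gap, $K$ thus grows like $\log m$. It grows polynomially when the temperature may depend on the graph.

\begin{proposition}\label{prop:worst}
Let $K^\star(m,\epsilon)=\sup_{T>0}K(m,T,\epsilon)$. Then
\[
K^\star(m,\epsilon)\asymp
\begin{cases}
\sqrt m&\text{if }\epsilon=0,\\
(m\log m)^{1/3}&\text{if }1/m\le\epsilon\le\sqrt m,\\
1+(m^2/\epsilon)^{1/4}&\text{if }\epsilon\ge m^{2/3}.
\end{cases}
\]
As $m\to\infty$, $K^\star$ stays bounded if and only if $\epsilon/m^2$ stays bounded away from zero.
\end{proposition}

\begin{proof}
The first line follows from \eqref{eq:main}, with $T=1$ for the lower bound. In general, the minimum in \eqref{eq:main} is at most $\min\{\sqrt{m/\ell},\ell\Lambda\}$, with equality when $T=\ell^2$.

In the second range, this is at most $(m/\ell)^{1/3}(\ell\Lambda)^{1/3}\lesssim(m\log m)^{1/3}$. The order is attained at $\ell=\lceil(m/\log^2m)^{1/3}\rceil$, where $\Lambda\asymp\log m$.

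In the third range, use $\ell\Lambda\le\sqrt{\ell m/\epsilon}$ and take the geometric mean of the two terms, which is at most $(m^2/\epsilon)^{1/4}$. The order is attained at $\ell=\lceil\sqrt\epsilon\,\rceil$, where $m/(\ell\epsilon)\le1$.

The last assertion follows from the third line, because the right side of \eqref{eq:main} is nonincreasing in $\epsilon$.
\end{proof}

By the last sentence of Proposition \ref{prop:lower}, the lower bounds also hold for any rule that chooses the gap in $[0,\epsilon]$ separately for each pair. They limit other corrections too. If a metric $d$ satisfies $d\le\Delta\le Cd$, then $\Delta$ obeys the triangle inequality with constant $C$. On the graphs of Section \ref{sec:lower}, $C$ is therefore at least of the order \eqref{eq:main}.

\subsection{Hitting paths}
\label{sec:hitting}

For completeness, we answer the question for hitting paths as well. The argument is that of Cuturi (2013).

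\begin{proposition}
On any strongly connected weighted directed graph with positive costs, the bag-of-hitting-paths free energy dissimilarity, set to zero between equal distributions, is a metric for every $T>0$.
\end{proposition}

\begin{proof}
By Guex et al.\ (2019, Section 4.3), the hitting free energy is the minimum of $\mathbb E\,\phi_T(X_1,X_2)+T\,I(X_1;X_2)$ over couplings of the two margins. Here $I$ is the mutual information and $\phi_T$ is the directed free energy distance between nodes. The latter vanishes on the diagonal, is positive elsewhere, and obeys the triangle inequality (Fran\c{c}oisse et al., 2017).

Glue optimal couplings of $(\sigma,\rho)$ and $(\rho,\tau)$ into a Markov chain $(X_1,X_2,X_3)$. Then $\phi_T(X_1,X_3)\le\phi_T(X_1,X_2)+\phi_T(X_2,X_3)$, and $I(X_1;X_3)\le I(X_1;X_2)$ by data processing. This proves the directed triangle inequality, and hence the symmetrized one. Distinct distributions are at positive distance, since all their couplings put mass off the diagonal.
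\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The two free energy dissimilarities between groups behave differently. The hitting version is a metric. The regular version is not, because its killing rates depend on the pair being compared, and can block a route for one pair while leaving it open for another. On unit graphs, formula \eqref{eq:main} gives the worst effect of this dependence for all values of the parameters, up to constants that we have not tried to optimize.

The upper bound uses both undirected edges and unit costs, and we make no claim about the correct order on weighted or directed graphs. It also remains open whether the triangle constant is bounded on narrower families, such as square lattices.

\end{document}
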